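# Projection and contraction with displaced regularization: strong convergence and optimal Hölder rates for nonvanishing quasi-monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okeke, Adamu, Kunene and Uzun Ozsahin proved weak convergence of a two-step inertial projection and contraction method for Lipschitz quasi-monotone operators that have no zero on the feasible set. We modify their method so that it converges strongly whenever the operator is continuous and quasi-monotone on a real Hilbert space and the dual problem is solvable. If the operator is nonzero at the limit and $\nu$-Hölder near it, $0<\nu\le1$, the backward error after $N$ evaluations is $o(N^{-(1+\nu)/2})$. If it is nonzero at the limit and merely continuous, the error is $O(N^{-1/2}\log^{5/2}N)$. The method uses neither $\nu$ nor any constant of the problem. For uniformly continuous operators bounded away from zero, a variant that does use such constants attains the same exponents uniformly. In infinite dimensions no deterministic method has better exponents, even for monotone operators.

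**Keywords** Two-step inertia · Projection and contraction · Quasi-monotone operator · Regularization · Optimal rate

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15 · 90C60

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F:H\to H$ is continuous. The problem $VI(F,C)$ asks for $x\in C$ with
$$\langle Fx,y-x\rangle\ge0\quad\forall y\in C. \tag{1.1}$$
We write $S$ for its solution set. The dual solution set $S_D=\{x\in C:\langle Fy,y-x\rangle\ge0\ \forall y\in C\}$ is closed, convex and contained in $S$.

Building on the projection and contraction method of He [7], Okeke et al. [13] studied the iteration
$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\ y_n=P_C(w_n-\lambda_nFw_n),\\ d_n=w_n-y_n-\lambda_n(Fw_n-Fy_n),\end{cases} \tag{1.2}$$
in which $x_{n+1}$ is a relaxed projection of $w_n$ onto the hyperplane $\{x:\langle d_n,x-y_n\rangle=0\}$. With restrictions on the parameters, their Theorem 3.8 gives weak convergence under five hypotheses:

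- (a) $S_D\ne\emptyset$;
- (b) $F$ is Lipschitz (this is stated on $C$, and used on $H$ in their Lemmas 3.3 and 3.7);
- (c) $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous on $C$;
- (d) $F$ is quasi-monotone on $H$;
- (e) $F$ has no zero in $C$.

Several related results are known. Liu and Yang [9] allow finitely many zeros outside $S_D$. Wang, Liu and Yang treat non-Lipschitz operators in [20]. In [21] they obtain strong convergence and rates under an additional growth condition along the iterates. Peng, Luo and Adamu [14] prove weak convergence of a two-step inertial Tseng method, still assuming (c) and (e). Methods that retain all earlier half-spaces converge without any monotonicity [2, 22].

**Remark 1.1** The published rates for monotone and generalized monotone operators are far apart. For monotone $\nu$-Hölder operators the dual gap decays like $N^{-(1+\nu)/2}$ [10, 15]. For monotone Lipschitz operators, residual rates $O(1/N)$ and $o(1/N)$ are available [16, 23]. For generalized monotone operators, the best published dimension-free residual rate we know of without growth conditions is the order $N^{-\nu/2}$ of Dang and Lan [4].

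We show that the monotone exponents can be reached as soon as $F$ is nonzero at the solution. Accuracy is measured by the *backward error*
$$E(p)=\inf_{u\in C,\ z\in H}\max\big\{\|p-u\|,\ \|z-u\|,\ \operatorname{dist}(-Fz,N_C(u))\big\}, \tag{1.3}$$
where $N_C$ is the normal cone. Thus $E(p)<e$ means that $p$ is within $e$ of an exact solution for an operator $F(\cdot+b_1)-b_2$ with $\|b_1\|,\|b_2\|<e$. The results are as follows.

- Under (a), (d) and continuity, a modification of (1.2) converges strongly to a solution, for all real $\theta,\delta$ (Theorem 3.9).
- If $F$ is nonzero at the limit and $\nu$-Hölder near it, the same sequence has backward error $o(N^{-(1+\nu)/2})$ and natural residual $o(N^{-\nu(1+\nu)/2})$. Without the Hölder condition, the backward error is $O(N^{-1/2}\log^{5/2}N)$.
- Given a modulus of continuity, bounds on $\|F\|$ and a bound on the distance to $S_D$, these exponents are attained with uniform constants (Theorem 4.1).
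- In infinite dimensions, the exponents for $E$ are optimal among deterministic methods (Theorem 5.1).

The main contribution is the rate, particularly for non-Lipschitz operators. The obstacle is that Tikhonov regularization $F+\mu I$ can destroy generalized monotonicity [18]. We therefore also displace the *argument* of $F$ by the value of the regularizer. This produces a strongly pseudomonotone operator (Lemma 3.5). Geometrically it curves the feasible set. The benefit of combining curvature with a nonvanishing gradient goes back to Levitin and Polyak [8].

The other ingredients are borrowed. Strong convergence comes from the shrinking projection technique [2, 17, 22]. The inner iteration is Tseng's [19], with a line search of the type in [12, 15]. Accumulating regularizers with moving centers is due to Allen-Zhu [1], and was applied to saddle problems in [3].

## 2 Preliminaries

We write $B(x,r)$ for the closed ball and $t_+=\max\{t,0\}$. Recall that $P_C$ is nonexpansive, and that $y=P_Cx$ if and only if $y\in C$ and $x-y\in N_C(y)$.

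**Definition 2.1** On a set $K\subset H$, an operator $G$ is called

(i) *quasi-monotone* if $\langle Gx,y-x\rangle>0$ implies $\langle Gy,y-x\rangle\ge0$;

(ii) *pseudomonotone* if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$;

(iii) *$\nu$-Hölder with constant $L$* if $\|Gx-Gy\|\le L\|x-y\|^\nu$.

Here $x,y$ range over $K$, and $t^0=1$.

The next two lemmas are standard; compare [5].

**Lemma 2.2** *Let $F$ be continuous and quasi-monotone on $H$. If $Fz\ne0$ and $\langle Fz,z'-z\rangle\ge0$, then $\langle Fz',z'-z\rangle\ge0$.*

*Proof* Apply quasi-monotonicity to $z$ and $z'+tFz$, and let $t\downarrow0$. □

**Lemma 2.3** *If $G$ is continuous and pseudomonotone on a nonempty weakly compact convex set $K$, then $VI(G,K)$ has a solution.*

*Proof* By [6], the problem is solvable on the convex hull of each finite subset of $K$. By pseudomonotonicity, the weakly compact sets $\{u\in K:\langle Gy,y-u\rangle\ge0\}$, $y\in K$, therefore have the finite intersection property. A common point is a dual solution, hence a solution. □

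**Lemma 2.4** *Let $\operatorname{res}(p)=\|p-P_C(p-Fp)\|$ be the natural residual. If $E(p)<e$, then*
$$\operatorname{res}(p)\le3e+\sup_{z\in B(p,2e)}\|Fz-Fp\|.$$
*In particular, $E$ vanishes exactly on $S$.*

*Proof* Choose $u,z,b$ with $\|p-u\|,\|z-u\|,\|b\|<e$ and $b-Fz\in N_C(u)$. Then $u=P_C(u-Fz+b)$, so $\operatorname{res}(p)\le2\|p-u\|+\|b\|+\|Fz-Fp\|$. □

## 3 Main results

**Assumption 3.1** $S_D\neq\emptyset$, and $F$ is continuous and quasi-monotone on $H$.

For a unit vector $a$, define
$$U=\{z:\|Fz\|<2\langle Fz,a\rangle\},\qquad \widehat Fz=\begin{cases}Fz/\langle Fz,a\rangle,&z\in U,\\ a,&z\notin U.\end{cases}$$
Then $\langle\widehat Fz,a\rangle=1$ and $\|\widehat Fz\|\le2$ for every $z$. For a differentiable convex function $\psi$, the *displaced regularization* of $F$ is
$$G_\psi y=\widehat F(z_\psi(y))+\nabla\psi(y),\qquad z_\psi(y)=y+\psi(y)a. \tag{3.1}$$

**Procedure 3.2** $\operatorname{Solve}(G,c,\mu,\rho)$, for $\mu,\rho\in(0,1]$.

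Put $\eta=\mu\rho^2/128$, $v_1=c$ and $\gamma_0=1$. For $i=1,2,\dots$:

1. Let $\gamma_i$ be the first of $\gamma_{i-1},\gamma_{i-1}/2,\dots$ for which $\tilde v_i=P_C(v_i-\gamma_iGv_i)$ passes the test
$$\gamma_i^2\|Gv_i-G\tilde v_i\|^2\le\|v_i-\tilde v_i\|^2+\gamma_i\eta. \tag{3.2}$$
2. Put $v_{i+1}=\tilde v_i+\gamma_i(Gv_i-G\tilde v_i)$ and $\Gamma_i=\gamma_1+\dots+\gamma_i$.
3. If $\Gamma_i\ge64/\mu$, return $\Gamma_i^{-1}\sum_{k=1}^i\gamma_k\tilde v_k$.

**Procedure 3.3** $\operatorname{Refine}(c,\varepsilon)$, for $c\in C$ and $\varepsilon\in(0,1]$.

1. If $Fc=0$, return $c$. Otherwise use $a=Fc/\|Fc\|$ in (3.1) and put $c_0=c$.
2. Try in turn the values $\rho_0=\varepsilon,2\varepsilon,4\varepsilon,\dots$ not exceeding $1$, computing
$$\mu_0=\varepsilon/\rho_0,\qquad\psi_0=\tfrac{\mu_0}2\|\cdot-c_0\|^2,\qquad c_1=\operatorname{Solve}(G_{\psi_0},c_0,\mu_0,\rho_0).$$
Accept the first value $\rho_0=2^J\varepsilon$ with $\|c_1-c_0\|\le2\rho_0$. If there is none, return $c$.
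3. For $j=1,\dots,J$, put $\rho_j=2^{-j}\rho_0$ and
$$\mu_j=\frac{\varepsilon}{(j+1)^2\rho_j},\qquad\psi_j=\psi_{j-1}+\tfrac{\mu_j}2\|\cdot-c_j\|^2,\qquad c_{j+1}=\operatorname{Solve}(G_{\psi_j},c_j,\mu_j,\rho_j).$$
4. Return $c_{J+1}$ if $\|c_{J+1}-c\|\le\|Fc\|$, and $c$ otherwise.

Since $\rho_j\ge\varepsilon$, we have $\mu_j\le(j+1)^{-2}$ and $\sum_j\mu_j\le2$.

**Algorithm 3.4** *Two-step inertial projection and contraction with refinement*

1. Choose $\theta,\delta\in\mathbb R$ and $x_{-1},x_0,x_1\in H$. Put $Q_1=H$ and $n=1$.
2. Compute $w_n,y_n,d_n$ by (1.2), where $\lambda_n$ is the first of $1,\frac12,\dots,2^{-n}$ such that
$$2\lambda_n\|Fw_n-Fy_n\|\le\|w_n-y_n\|. \tag{3.3}$$
If there is none, take $\lambda_n=2^{-n}$.
3. Put $Q_{n+1}=\{x\in Q_n:\langle d_n,x-y_n\rangle\le0\}$ and $x_{n+1}=P_{Q_{n+1}}x_1$.
4. Output $p_n=\operatorname{Refine}(y_n,2^{-n})$. Increase $n$ by one and go to step 2.

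**Lemma 3.5** *Let $F$ be continuous and quasi-monotone on $H$.*

*(i) Let $\psi$ be $\mu$-strongly convex and let $z_\psi(u),z_\psi(y)\in U$. Then*
$$\langle G_\psi u,y-u\rangle\ge0\ \Longrightarrow\ \langle G_\psi y,y-u\rangle\ge\tfrac\mu2\|y-u\|^2.$$

*(ii) Let $\psi'=\psi+\frac\mu2\|\cdot-c\|^2$, with $\psi$ convex and $\mu>0$. Suppose that $u$ solves $VI(G_\psi,K)$, that $u'$ solves $VI(G_{\psi'},K)$, and that $z_\psi(u),z_{\psi'}(u')\in U$. Then $\|u'-u\|\le\|u-c\|$.*

*Proof* (i) Put $z=z_\psi(u)$ and $z'=z_\psi(y)$. By convexity,
$$\langle\widehat Fz,z'-z\rangle=\langle\widehat Fz,y-u\rangle+\psi(y)-\psi(u)\ge\langle G_\psi u,y-u\rangle\ge0.$$
On $U$, the vector $\widehat F$ is a positive multiple of $F\neq0$. Lemma 2.2 and strong convexity give
$$0\le\langle\widehat Fz',z'-z\rangle=\langle\widehat Fz',y-u\rangle+\psi(y)-\psi(u)\le\langle G_\psi y,y-u\rangle-\tfrac\mu2\|y-u\|^2.$$

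(ii) Put $z=z_\psi(u)$ and $z'=z_{\psi'}(u')$. Since $\psi'\ge\psi$, the first computation gives $\langle\widehat Fz,z'-z\rangle\ge0$. By Lemma 2.2 and the variational inequality at $u'$,
$$\begin{aligned}0&\le\langle\widehat Fz',u'-u\rangle+\psi'(u')-\psi(u)\\&\le\langle\nabla\psi'(u'),u-u'\rangle+\psi'(u')-\psi(u)\\&\le\psi'(u)-\psi(u)-\tfrac\mu2\|u-u'\|^2=\tfrac\mu2\big(\|u-c\|^2-\|u-u'\|^2\big).\qquad\square\end{aligned}$$

**Lemma 3.6** *Consider a call $\operatorname{Solve}(G,c,\mu,\rho)$.*

*(i) Let $\nu\in[0,1]$ and $L_1\ge1$. Suppose every tested pair $(v,\tilde v)$ satisfies*
$$\|Gv-G\tilde v\|\le L_1\max\{\|v-\tilde v\|,\eta\}^\nu+2\|v-\tilde v\|. \tag{3.4}$$
*Then the call ends after at most $10^5L_1^2(\mu\rho^{1-\nu})^{-2/(1+\nu)}$ tests.*

*(ii) Let $u\in C$ and $V=B(u,\|c-u\|+\rho)$. Suppose that the call ends, and that*
$$\langle Gy,y-u\rangle\ge\tfrac\mu2\|y-u\|^2-\tfrac\eta2 \tag{3.5}$$
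*for all $y=P_C(v-\gamma Gv)$ with $v\in V$ and $0<\gamma\le1$. Then every step starts in $V$, and the output $c^+$ satisfies*
$$\|c^+-u\|\le(\|c-u\|+\rho)/8. \tag{3.6}$$

*Proof* (i) Put $\gamma_*=\eta^{(1-\nu)/(1+\nu)}/(4L_1^2)\le\frac14$. Let $\gamma\le\gamma_*$ and $t=\|v-\tilde v\|$. We have $4L_1^2\gamma^{1+\nu}\le\eta^{1-\nu}$, whence
$$4L_1^2\gamma^2t^{2\nu}\le(\gamma\eta)^{1-\nu}t^{2\nu}\le\max\{t^2,\gamma\eta\}.$$
Also $4L_1^2\gamma^2\eta^{2\nu}\le\gamma\eta$, because $\eta\le1$ and $\frac{1-\nu}{1+\nu}+2\nu\ge1$. By (3.4),
$$\gamma^2\|Gv-G\tilde v\|^2\le\tfrac12\max\{t^2,\gamma\eta\}+8\gamma^2t^2\le t^2+\gamma\eta.$$
So every $\gamma\le\gamma_*$ passes the test, and $\gamma_i\ge\gamma_*/2$. There are at most $1+128/(\mu\gamma_*)$ successful tests and at most $\log_2(2/\gamma_*)$ unsuccessful ones. The total is at most $131/(\mu\gamma_*)$, and $1/(\mu\gamma_*)\le512L_1^2(\mu\rho^{1-\nu})^{-2/(1+\nu)}$.

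(ii) Suppose $v_i\in V$, and put $d=v_i-v_{i+1}$. Then $d-\gamma_iG\tilde v_i\in N_C(\tilde v_i)$. By (3.2) and (3.5),
$$\begin{aligned}\|v_{i+1}-u\|^2-\|v_i-u\|^2&=\gamma_i^2\|Gv_i-G\tilde v_i\|^2-\|v_i-\tilde v_i\|^2-2\langle d,\tilde v_i-u\rangle\\&\le2\gamma_i\eta-\mu\gamma_i\|\tilde v_i-u\|^2.\end{aligned}$$
Before termination $2\eta\Gamma_i<\rho^2$, so by induction every step starts in $V$. Let $\Gamma\ge64/\mu$ be the final value of $\Gamma_i$. Summation and convexity give $\mu\Gamma\|c^+-u\|^2\le\|c-u\|^2+2\eta\Gamma$. Hence $\|c^+-u\|^2\le(\|c-u\|^2+\rho^2)/64$. □

Each test costs one projection onto $C$ and at most two evaluations of $G$. Every operator used in Procedure 3.3 satisfies (3.4) with $\nu=0$ and $L_1=4$, so that procedure always terminates.

Call $\bar y\in C$ a *$\tau$-solution* if some $\bar z$ satisfies
$$\|\bar z-\bar y\|\le\tau,\qquad\operatorname{dist}(-F\bar z,N_C(\bar y))\le\tau\|F\bar z\|.$$
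Points of $S$ are $0$-solutions. The case $\tau>0$ is needed in Section 4.

**Lemma 3.7** *Let $F$ be continuous and quasi-monotone on $H$, and let $\bar y$ be a $\tau$-solution with $m=\|F\bar y\|>0$. Fix $0<r\le\frac14$ and $0<s\le\min\{r/14,m/2\}$ such that*
$$\|Fz-F\bar y\|\le\frac m8\ \text{ on }B(\bar y,2r),\qquad\|Fz-F\bar y\|\le\frac{mr}{20}\ \text{ on }B(\bar y,2s). \tag{3.7}$$
*Let $0<\varepsilon\le R\le s/12$, $8\tau\le\varepsilon R^2$ and $c\in C\cap B(\bar y,R)$. Then $p=\operatorname{Refine}(c,\varepsilon)$ satisfies*
$$\|p-c\|\le20R,\qquad E(p)\le(1+8m)\varepsilon.$$
*The number of evaluations of $F$ is at most $A\varepsilon^{-2}\log^5(2/\varepsilon)$, with $A$ absolute. If $F$ is $\nu$-Hölder on $B(\bar y,2r)$ with constant $L$ and $0<\nu\le1$, this number is at most*
$$A_\nu(1+L/m)^2(R^\nu/\varepsilon)^{2/(1+\nu)},$$
*where $A_\nu$ depends only on $\nu$.*

*Proof* **Step 1: localization.** For $z\in B(\bar y,2r)$, (3.7) gives
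$$\|Fz\|\le\tfrac98m,\qquad\langle Fz,a\rangle\ge\|Fc\|-\|Fz-Fc\|\ge\tfrac58m.$$
So this ball lies in $U$. For $z,z'$ in it,
$$\|\widehat Fz-\widehat Fz'\|=\frac{\|Fz-Fz'-\langle Fz-Fz',a\rangle\widehat Fz'\|}{\langle Fz,a\rangle}\le\frac5m\|Fz-Fz'\|. \tag{3.8}$$

Call $\psi=\sum_j\frac{\mu_j}2\|\cdot-c_j\|^2$ *admissible* if its weights are positive with sum at most $2$ and its centers lie in $B(\bar y,s)$. For $t\in\{s,r\}$, such a function satisfies $0\le\psi\le4t^2\le t$ on $B(\bar y,t)$. Thus $z_\psi$ maps $B(\bar y,t)$ into $B(\bar y,2t)$. It is $2$-Lipschitz there, since $\|\nabla\psi\|\le4t\le1$.

Put $K=C\cap B(\bar y,r)$. By Lemmas 3.5(i) and 2.3, $VI(G_\psi,K)$ has a solution $u$. If $u\in B(\bar y,s)$, the ball constraint is inactive, so $u$ solves $VI(G_\psi,C)$. In that case let $v\in B(\bar y,s)$, $0<\gamma\le1$ and $y=P_C(v-\gamma G_\psi v)$. Since $u=P_C(u-\gamma G_\psi u)$, (3.7) and (3.8) give
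$$\|y-\bar y\|\le s+\|v-u\|+\|G_\psi v-G_\psi u\|\le s+2s+(r/2+4s)\le r.$$
Thus $y\in K$, and Lemma 3.5(i) yields (3.5). Consequently, Lemma 3.6(ii) applies to any call whose regularizer is admissible and whose ball $V$ lies in $B(\bar y,s)$. All pairs tested in such a call lie in $B(\bar y,r)$.

**Step 2: the first radius.** Consider a trial value $\rho_0\le4R$. Let $u_0$ solve $VI(G_{\psi_0},K)$ and put $z=z_{\psi_0}(u_0)$. Since $\mu_0\ge\varepsilon$, we have $8\tau/\mu_0\le R^2$. We claim that
$$\|u_0-\bar y\|\le2R. \tag{3.9}$$
If $\psi_0(u_0)\le4\tau$, then $\|u_0-c\|\le R$ and the claim follows. Otherwise, the definition of $\bar z$ and the bound $\|\widehat F\bar z\|\le2$ give
$$\langle\widehat F\bar z,z-\bar z\rangle\ge-2\tau\|u_0-\bar y\|+\psi_0(u_0)-2\tau>0.$$
By quasi-monotonicity and the variational inequality at $u_0$,
$$\begin{aligned}0\le\langle\widehat Fz,z-\bar z\rangle&\le\langle\nabla\psi_0(u_0),\bar y-u_0\rangle+\psi_0(u_0)+2\tau\\&=\psi_0(\bar y)-\tfrac{\mu_0}2\|u_0-\bar y\|^2+2\tau.\end{aligned}$$
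Hence $\|u_0-\bar y\|^2\le R^2+4\tau/\mu_0$, which proves (3.9).

Now $\|c-u_0\|\le3R$, so $V\subset B(\bar y,9R)$ and (3.6) holds. It gives $\|c_1-c\|\le(27R+\rho_0)/8$, which is at most $2\rho_0$ when $\rho_0\ge2R$. Some value $\rho_0\le4R$ is therefore accepted. For the accepted value, (3.6) gives $8\|c_1-u_0\|\le3\rho_0+\|c_1-u_0\|$. Thus
$$\|c_1-u_0\|\le\rho_0/2,\qquad\|c_0-u_0\|\le5\rho_0/2.$$

**Step 3: the decreasing radii.** We show by induction that, for $1\le j\le J$, $VI(G_{\psi_j},K)$ has a solution $u_j$ with
$$\|u_j-u_{j-1}\|\le\rho_j,\qquad\|c_j-u_j\|\le2\rho_j,\qquad\|c_{j+1}-u_j\|\le\rho_j/2. \tag{3.10}$$
The preceding stage gives $\|c_j-u_{j-1}\|\le\rho_j$. Hence $\|c_j-\bar y\|\le2R+\sum_{i=1}^j\rho_i\le6R$, so $\psi_j$ is admissible and $u_j$ exists. Lemma 3.5(ii) gives the first two inequalities. It follows that $\|u_j-\bar y\|\le6R$ and that $V$ has radius at most $3\rho_j\le6R$. So $V\subset B(\bar y,s)$, and (3.6) gives the third inequality.

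**Step 4: accuracy.** Steps 2 and 3 imply $\|u_J-c_j\|\le4\rho_j$ for $0\le j\le J$, and $\|c_{J+1}-u_J\|\le\varepsilon/2$. In particular
$$\|c_{J+1}-c\|\le5\rho_0\le20R\le\tfrac56m\le\|Fc\|,$$
so $p=c_{J+1}$. Moreover,
$$\|\nabla\psi_J(u_J)\|\le4\sum_j\mu_j\rho_j\le7\varepsilon,\qquad\psi_J(u_J)\le8\sum_j\mu_j\rho_j^2\le16\varepsilon\rho_0\le\varepsilon.$$
Put $z=z_{\psi_J}(u_J)$, so that $\|z-u_J\|\le\varepsilon$. Since $u_J$ solves $VI(G_{\psi_J},C)$,
$$-Fz-\langle Fz,a\rangle\nabla\psi_J(u_J)\in N_C(u_J).$$
Hence $\operatorname{dist}(-Fz,N_C(u_J))\le8m\varepsilon$, and the bound on $E(p)$ follows.

**Step 5: cost.** In the Hölder case, Step 1 gives (3.4) with $L_1=1+10L/m$. Otherwise take $\nu=0$ and $L_1=4$. The trial radii in step 2 of the procedure are $\rho_J,\dots,\rho_0$. By Lemma 3.6(i), the total number of tests is at most
$$2\cdot10^5L_1^2\sum_{j=0}^J\Big(\frac{(j+1)^2\rho_j^\nu}{\varepsilon}\Big)^{\frac2{1+\nu}}\le2\cdot10^5L_1^2\Big(\frac{(4R)^\nu}\varepsilon\Big)^{\frac2{1+\nu}}\sum_{j=0}^J(j+1)^42^{-j\nu}.$$
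For $\nu>0$ the last sum is bounded in terms of $\nu$. For $\nu=0$ it is at most $(J+1)^5$, and $J\le\log_2(1/\varepsilon)$. □

**Lemma 3.8** *Under Assumption 3.1, the sequences $x_n,w_n,y_n$ of Algorithm 3.4 converge strongly to a common point $\bar x\in S$, and $\|\bar x-x_1\|\le\operatorname{dist}(x_1,S_D)$.*

*Proof* Since $d_n-\lambda_nFy_n\in N_C(y_n)$, each $u\in S_D$ satisfies $\langle d_n,y_n-u\rangle\ge0$. So $S_D\subset Q_n$, the iterates are well defined, and $\|x_n-x_1\|\le\operatorname{dist}(x_1,S_D)$. For $k\ge n\ge1$ we have $x_k\in Q_n$, and therefore
$$\|x_k-x_n\|^2\le\|x_k-x_1\|^2-\|x_n-x_1\|^2.$$
Thus $x_n$ converges to some $\bar x$, and so does $w_n$.

Suppose $\bar x\notin S$. Put $y(\lambda)=P_C(\bar x-\lambda F\bar x)$, which tends to $P_C\bar x$ as $\lambda\downarrow0$. For small $\lambda$,
$$2\lambda\|F\bar x-Fy(\lambda)\|<\|\bar x-y(\lambda)\|. \tag{3.11}$$
This is clear if $\bar x\notin C$. If $\bar x\in C$, choose $x\in C$ with $\langle F\bar x,x-\bar x\rangle<0$. The projection inequality
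$$\lambda^{-1}\langle\bar x-y(\lambda),x-y(\lambda)\rangle\le\langle F\bar x,x-y(\lambda)\rangle$$
shows that $\liminf_{\lambda\downarrow0}\|\bar x-y(\lambda)\|/\lambda>0$. Since $Fy(\lambda)\to F\bar x$, (3.11) follows.

Fix $\lambda=2^{-i}$ satisfying (3.11). By continuity, for all large $n$ the test (3.3) is passed with $\lambda_n\ge2^{-i}$. Since $x_{n+1}\in Q_{n+1}$,
$$\tfrac12\|w_n-y_n\|^2\le\langle d_n,w_n-y_n\rangle\le\langle d_n,w_n-x_{n+1}\rangle\le\tfrac32\|w_n-y_n\|\,\|w_n-x_{n+1}\|.$$
Hence $w_n-y_n\to0$. Along a subsequence on which $\lambda_n$ equals a constant $\lambda'$, we obtain $\bar x=y(\lambda')$. This means $\bar x\in S$, a contradiction.

Finally, $\bar x=P_C(\bar x-\lambda_nF\bar x)$ gives $\|y_n-\bar x\|\le\|w_n-\bar x\|+\|Fw_n-F\bar x\|\to0$. □

**Theorem 3.9** *Let Assumption 3.1 hold and let $\theta,\delta\in\mathbb R$. Let $N_n$ be the number of evaluations of $F$ made by Algorithm 3.4 up to the end of iteration $n+1$, when $p_n$ is replaced by the next output.*

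*(i) The sequences $x_n$ and $p_n$ converge strongly to the same point $\bar x\in S$.*

*(ii) If $F\bar x\ne0$, then $\bar x=P_{S_D}x_1$ and*
$$E(p_n)=O\big(N_n^{-1/2}\log^{5/2}N_n\big).$$

*(iii) If $F\bar x\ne0$ and $F$ is $\nu$-Hölder near $\bar x$, with $0<\nu\le1$, then*
$$E(p_n)=o\big(N_n^{-(1+\nu)/2}\big),\qquad\operatorname{res}(p_n)=o\big(N_n^{-\nu(1+\nu)/2}\big).$$

*Proof* Let $\bar x$ be given by Lemma 3.8. If $F\bar x=0$, then $\|p_n-y_n\|\le\|Fy_n\|\to0$, which proves (i) in this case.

Suppose $F\bar x\ne0$. Lemma 2.2 gives $\bar x\in S_D$, so $\bar x=P_{S_D}x_1$ by Lemma 3.8. For large $n$, Lemma 3.7 applies with
$$\bar y=\bar x,\qquad\tau=0,\qquad\varepsilon=2^{-n},\qquad R=R_n:=\max\{2^{-n},\|y_n-\bar x\|\}\to0.$$
It gives $\|p_n-y_n\|\le20R_n$, which completes (i). It also gives $E(p_n)=O(2^{-n})$.

Step 2 of iteration $n$ uses $O(n)$ evaluations, and step 4 uses $O(n^54^n)$. Hence $N_n=O(n^54^n)$. Since $N_n\to\infty$ and $t^{-1/2}\log^{5/2}t$ is eventually decreasing, (ii) follows.

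In case (iii), choose $r$ so small that $F$ is $\nu$-Hölder on $B(\bar x,2r)$. Since $R_n^\nu\to0$, iteration $n$ uses $o(2^{2n/(1+\nu)})$ evaluations. Summing gives $N_n=o(2^{2n/(1+\nu)})$, which proves the first estimate. Lemma 2.4 gives the second. □

**Remark 3.10** Under the hypotheses of [13, Theorem 3.8], part (iii) applies with $\nu=1$. The number of projections onto $C$ never exceeds the number of evaluations. When $F\bar x\neq0$, accuracy $\varepsilon$ is reached with only $O(\log(1/\varepsilon))$ half-spaces stored in step 3. The inertial terms are unrestricted, but the rate comes from the refinement and not from them.

## 4 Uniform complexity

The estimates of Theorem 3.9 are asymptotic, because Lemma 3.8 does not say when $y_n$ comes close to $\bar x$. We now replace that phase by one of controlled cost. Hypotheses (c) and (e) imply the lower bound on $\|F\|$ assumed below, by weak compactness.

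**Theorem 4.1** *Let $F$ be quasi-monotone on $H$, with $\|Fx-Fy\|\le\omega(\|x-y\|)$ on $H$, where $\omega$ is nondecreasing and $\omega(0+)=0$. Let $c\in C$ satisfy $\operatorname{dist}(c,S_D)<D$, and suppose $0<m_0\le\|Fy\|\le M$ on $K_0=C\cap B(c,D)$.*

*Given $\omega,m_0,M,D$ and $\varepsilon\in(0,1]$, one can compute $p\in C$ with $E(p)\le\varepsilon$ using at most $A\varepsilon^{-2}\log^5(2/\varepsilon)$ evaluations of $F$ and projections onto $C$. If $\omega(t)=Lt^\nu$ with $0<\nu\le1$, then $A\varepsilon^{-2/(1+\nu)}$ suffice. The constant $A$ depends only on $\omega,m_0,M,D$.*

*Proof* It suffices to reach accuracy $(1+8M)\varepsilon$ for all $\varepsilon$ below a threshold depending on these data. Choose $r,s$, depending only on $\omega$ and $m_0$, that meet the requirements of Lemma 3.7 at every point of $K_0$. Put
$$R=\frac s{12},\qquad\tau=\frac{\varepsilon R^2}8,\qquad\mu=\frac\tau{(1+D)^2},\qquad\eta=\frac{\mu R^2}{128},\qquad\kappa=\frac{64D^2}{R^2}.$$
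Let $h(y)=\frac\mu2(D^2-\|y-c\|^2)$, so that $h\le\kappa\eta\le\tau$. Take $\varepsilon\le R$ so small that
$$\omega(\kappa\eta)\le m_0/2,\qquad\kappa\big(2\omega(\kappa\eta)/m_0\big)^2\le\tfrac12. \tag{4.1}$$
Define $g(y)=Fy/\max\{\|Fy\|,m_0/2\}$. This is the projection of $2Fy/m_0$ onto the unit ball, so $g$ has modulus $2\omega/m_0$.

**Step 1: a $\tau$-solution.** The set $W=\{y+e:y\in K_0,\ \|e\|\le h(y)\}$ is the linear image of a bounded closed convex subset of $H\times H$. It is therefore convex and weakly compact. By (4.1), $\|F\|\ge m_0/2$ on $W$. Lemmas 2.2 and 2.3 give a solution $\bar z=\bar y+\bar e$ of $VI(F,W)$, which is also a dual solution.

The pair $(\bar y,\bar e)$ minimizes $\langle g(\bar z),y+e\rangle$. Hence $\bar e=-h(\bar y)g(\bar z)$, and $\bar y$ minimizes $\langle g(\bar z),y\rangle-h(y)$ over $K_0$.

Suppose $\|\bar y-c\|=D$. Then $h(\bar y)=0$ and $\bar z=\bar y\in C$. Any $u\in S_D$ with $\|u-c\|<D$ satisfies $\langle g(\bar z),u-\bar y\rangle\le0$ and $h(u)>0$, contradicting minimality. Thus the ball constraint is inactive, and
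$$-g(\bar z)-\mu(\bar y-c)\in N_C(\bar y).$$
As $\mu D\le\tau$, the point $\bar y$ is a $\tau$-solution.

**Step 2: locating it.** Define
$$\chi(y)=\min\{1,h(y)_+/\eta\},\qquad z(y)=y-h(y)_+g(y),\qquad Gy=\chi(y)g(z(y))+\mu(y-c).$$
Let $y\in C$. If $\chi(y)>0$, then $z=z(y)\in W$, so $\langle g(z),z-\bar z\rangle\ge0$. The vectors $g(y),g(z),g(\bar z)$ have norm one. By (4.1),
$$\langle g(z),y-\bar y\rangle\ge h(y)-h(\bar y)-\tfrac12h(y)\|g(z)-g(y)\|^2\ge h(y)-h(\bar y)-\eta/4.$$
For every $y$ we also have $(1-\chi(y))h(y)\le\eta/4$ and
$$\mu\langle y-c,y-\bar y\rangle=h(\bar y)-h(y)+\tfrac\mu2\|y-\bar y\|^2.$$
Since $h(\bar y)\ge0$, these relations give (3.5) with $u=\bar y$ for all $y\in C$.

The function $\chi$ is bounded, Lipschitz and independent of $\varepsilon$. Moreover $\|z(y)-z(y')\|\le\|y-y'\|+2\kappa\eta$. In the Hölder case, $G$ therefore satisfies (3.4) with $L_1$ depending only on the data. In general it satisfies (3.4) with $\nu=0$ and $L_1=2$.

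Starting from $c$, apply $\operatorname{Solve}(G,\cdot,\mu,R)$ successively $k$ times, where $k\ge1$ is least with $8^k\ge2D/R$. By (3.6), the result $c'\in C$ satisfies
$$\|c'-\bar y\|\le8^{-k}D+R/7\le R.$$
By Lemma 3.6(i), this costs $O(\varepsilon^{-2/(1+\nu)})$ evaluations. Lemma 3.7 now applies to $\operatorname{Refine}(c',\varepsilon)$ and gives the required accuracy and cost. □

## 5 Lower bounds

A *deterministic method* produces points $q_1,q_2,\dots\in H$, where $q_j$ is determined by $C$ and $Fq_1,\dots,Fq_{j-1}$. Its outputs are counted among these points. The proof below uses the resisting oracle technique of Nemirovsky and Yudin [11].

**Theorem 5.1** *Let $H$ be infinite dimensional, let $e_0$ be a unit vector, and let $C=\{x:\langle x,e_0\rangle\ge0\}$. Fix $\nu\in[0,1]$, positive integers $n_1,n_2,\dots$ and a deterministic method. There is a monotone, sequentially weak-to-norm continuous operator $F$ with*
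$$1\le\|Fx\|\le2,\qquad\|Fx-Fy\|\le2\|x-y\|^\nu,\qquad\operatorname{dist}(0,S_D)<2,$$
*such that $E(q_j)\ge4^{-k}n_k^{-(1+\nu)/2}$ whenever $k\ge1$ and $j\le n_k$.*

*Proof* **Step 1: one block.** For $\xi\in\mathbb R^n$ put $\Pi_0=0$ and
$$\vartheta=\min\{2,1+\min_l\xi_l\},\qquad\Pi_i=\big(\vartheta-\min_{l\le i}\xi_l\big)_+,\qquad\pi_i=\Pi_i-\Pi_{i-1}.$$
Then $\pi\ge0$ and $\sum_i\pi_i=\Pi_n\le1$, with equality if $\min_l\xi_l\le1$. Also $\xi_i+\Pi_i\ge\vartheta$, with equality if $\pi_i>0$. If $\pi',\Pi'$ correspond to another point $\xi'$, it follows that
$$\langle\xi+\Pi-2\cdot\mathbf 1,\pi'-\pi\rangle\ge(\vartheta-2)(\Pi_n'-\Pi_n)\ge0.$$
Adding the symmetric inequality gives
$$\langle\xi-\xi',\pi'-\pi\rangle\ge\langle\Pi-\Pi',\pi-\pi'\rangle=\tfrac12(\Pi_n-\Pi_n')^2+\tfrac12\|\pi-\pi'\|^2.$$
Hence $T_n\xi:=-\pi$ is monotone, $2$-Lipschitz and bounded in norm by $1$. In particular it is $\nu$-Hölder with constant $2$. The definition also shows that

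- $T_n(2\cdot\mathbf 1)=0$;
- $\|T_n\xi\|\ge n^{-1/2}$ if $\xi_n\le1$;
- if $\xi_j=\dots=\xi_n=0$, then $(T_n\xi)_i=0$ for all $i>j$.

**Step 2: the operator.** Take mutually orthogonal infinite-dimensional closed subspaces $H_k\perp e_0$, and orthonormal vectors $e_{k,1},\dots,e_{k,n_k}\in H_k$ to be chosen below. Put $\alpha_k=2^{-k}n_k^{-1/2}$, $V_kx=(\langle x,e_{k,i}\rangle)_{i\le n_k}$ and
$$Fx=e_0+\sum_{k\ge1}2^{-k}\alpha_k^\nu\,V_k^*\,T_{n_k}(V_kx/\alpha_k).$$
The series converges uniformly, so Step 1 gives the stated monotonicity, continuity and norm bounds. The point $u=\sum_k2\alpha_k\sum_ie_{k,i}$ satisfies $\|u\|^2=4/3$, $u\perp e_0$ and $Fu=e_0$. Hence $u\in S=S_D$.

**Step 3: choosing the vectors.** Once $q_j$ has been produced, choose $e_{k,j}$, for every $k$ with $n_k\ge j$, orthogonal to $q_1,\dots,q_j$ and to $e_{k,1},\dots,e_{k,j-1}$. By the last property in Step 1, $Fq_j$ does not depend on later choices. The construction is therefore consistent, and $q_j\perp e_{k,n_k}$ for $j\le n_k$.

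Fix $j\le n_k$ and a pair $(u',z)\in C\times H$ as in (1.3). If $\|z-q_j\|>\alpha_k$, then $\max\{\|q_j-u'\|,\|z-u'\|\}\ge\alpha_k/2$. Otherwise $\langle z,e_{k,n_k}\rangle\le\alpha_k$. Since $N_C(u')\subset\mathbb Re_0$, we then have
$$\operatorname{dist}(-Fz,N_C(u'))\ge2^{-k}\alpha_k^\nu n_k^{-1/2}.$$
Both lower bounds are at least $4^{-k}n_k^{-(1+\nu)/2}$. □

**Remark 5.2** The case $k=1$ shows that the order $\varepsilon^{-2/(1+\nu)}$ in Theorem 4.1 is optimal. Next, given positive numbers $\sigma_N\to0$, choose $n_k$ increasing with $\sigma_{n_k}\le4^{-k}$. Then a single problem satisfies $E(q_N)\ge\sigma_NN^{-(1+\nu)/2}$ for infinitely many $N$. So the little-$o$ bound for $E$ in Theorem 3.9(iii) cannot be replaced by any prescribed faster rate. Taking $\nu=0$ shows that the exponent $1/2$ in part (ii) is optimal as well.

## 6 Conclusion

Quasi-monotone operators that are nonzero at the solution admit a regularization that is strongly pseudomonotone near it. Added to a shrinking-projection version of the scheme of [13], it yields a strongly convergent method that adapts to every Hölder exponent, with the optimal exponent for the backward error.

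The method evaluates $F$ outside $C$ and uses quasi-monotonicity there, as [13] does. No rate is claimed when $F$ vanishes at the limit. The constants have not been optimized, and no numerical experiments are reported. We do not know whether the logarithm in Theorem 3.9(ii) is needed, or whether the exponent $\nu(1+\nu)/2$ for the natural residual is optimal when $\nu<1$.
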